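# PROJECTION DEPTH AND THE MINIMAX BIAS OF AFFINE EQUIVARIANT LOCATION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

How small can the maximum bias of an affine equivariant location estimator be at a distribution that need not be symmetric? We show in two settings that the answer is governed by projection depth.

The first setting consists of distributions that are smooth in two directions and whose standardized projections are uniformly tight and diffuse. At a fixed contamination level, and in the norm induced by the MAD, the minimax bias has the order of the reciprocal of the maximum projection depth. The projection median attains it within a factor that does not depend on the dimension.

The second setting consists of independent marginals whose log-densities have three bounded derivatives and vanishing curvature in the tails. Here bias is Euclidean. If the first moments are bounded and there is no affine symmetry, the smallest contamination sensitivity with which a point can be estimated is the reciprocal of its projection depth, within dimension-free factors. For i.i.d. marginals, under one more mild condition, we give two-sided bounds at all small contamination levels $\varepsilon$. For a skewed marginal with finite variance, the mean can be estimated with bias of order $\varepsilon$, while every other center of the marginal costs $\varepsilon\sqrt d$. For 1-stable marginals that are skewed, but not totally so, the minimax bias has order $\varepsilon(1+\log d/\log(1/\varepsilon))$. The main tool is a dimension-free and moment-free stability theorem for independent components.

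*AMS subject classifications.* Primary 62G35; secondary 62H12, 62E10.

*Key words and phrases.* Minimax bias, contamination sensitivity, projection depth, projection median, affine equivariance, independent components, stable laws.

**1. Introduction.** The univariate median has minimax bias at symmetric unimodal distributions [Huber (1964)]. In $\mathbb R^d$, locally linear estimators have contamination sensitivity of order at least $\sqrt d$ at the normal model [He and Simpson (1993)]. Two depth medians avoid this growth at spherical models: the half-space median [Chen and Tyler (2002)] and the projection median [Tyler (1994), Adrover and Yohai (2002) and Zuo (2003)].

Zuo, Cui and Young (2004) (ZCY04) took the study of projection depth estimators beyond spherical models. They bounded the maximum bias from above at general distributions and computed it for the projection median at a class of $d$-version symmetric ones. They found that dependence on the dimension returns, for example at i.i.d. Cauchy marginals. These results concern particular estimators, and they leave open when such growth is forced on every affine equivariant estimator. Without symmetry the question has a second part. Different estimators then estimate different points, and some points may be much harder to estimate robustly than others.

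We show that the difficulty of a point is measured by its projection depth. Precise conditions are given in Sections 3 and 4.

(a) Suppose that $F$ is smooth in two directions and that its standardized projections are uniformly tight and diffuse. In the norm induced by the MAD, every affine equivariant $T$ has maximum bias at least a constant times $1/\mathrm{PD}(T(F),F)$. Consequently the projection median is minimax at each such $F$, within a factor depending only on the contamination level and the regularity constants.

(b) Suppose that $F$ has independent marginals from a regular family, bounded first moments and no affine symmetry. For every $x\in\mathbb R^d$, the smallest Euclidean contamination sensitivity subject to $T(F)=x$ is the reciprocal of the projection depth of $x$, within dimension-free factors. The scale in this depth is the mean absolute deviation.

(c) For i.i.d. marginals with a regular density $f$ satisfying $\int|sf'(s)|\,ds<\infty$, dimension-free bias is possible at some contamination level exactly when the maximum projection depth, for some Winsorized scale, stays away from zero. With finite variance, the mean is the only center of $f$ that can be estimated with dimension-free bias. For some $f$, every affine equivariant estimator has bias at least $d^{1/2-o(1)}$ along a sequence of dimensions.

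The reduction of minimax bias to a total variation modulus, and its attainment by minimum distance functionals, are due to Donoho and Liu (1988) and He and Simpson (1993). Our contribution is to evaluate this modulus for the affine group in high dimension. The lower bounds come from shears, which move an outlying point far while hardly changing the distribution. The upper bounds in (b) and (c) require control of all affine maps at once. For this we prove a dimension-free form of the identifiability theorem for independent components [Kagan, Linnik and Rao (1973) and Comon (1994)]. Devroye, Mehrabian and Reddad (2018) gave an analogous estimate for normal laws. Kothari, Steinhardt and Steurer (2018) treated robust independent component analysis under moment conditions.

The closest lower bounds are those of Chen and Cherapanamjeri (2023). They showed that affine equivariant estimation of the mean loses a factor $\sqrt d$ in the worst case over distributions with finite variance. Our bounds hold at a given smooth distribution and for every choice of target, and those in (a) and (c) need no moments. For symmetric product distributions with known axes, Novikov, Steurer and Tiegel (2023) obtained dimension-free errors. Further work on the bias of depth estimators includes Zhu, Jiao and Steinhardt (2020) and Adrover and Ruiz (2025).

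Section 2 fixes notation. Section 3 treats general distributions, and Section 4 treats independent marginals. Section 5 makes comparisons with the half-space median and the mean. All proofs are in Appendix A.

**2. Definitions and notation.** Throughout, $d\ge2$ and $X\sim F$ has a density on $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, $\mathbf 1=(1,\dots,1)'$, and $\mathrm{TV}(F,H)=\sup_S|F(S)-H(S)|$. The letter $g$ denotes an invertible affine map $g(y)=Ay+b$, and $gF$ is the law of $g(X)$.

A location functional $T$ is *affine equivariant* if $T(gH)=g(T(H))$. Its domain is any affine invariant class containing the contaminated distributions under discussion, and no continuity is assumed. With $F(\varepsilon,G)=(1-\varepsilon)F+\varepsilon G$, its *maximum bias* and *contamination sensitivity* are

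$$B(\varepsilon;T,F)=\sup_G\|T(F(\varepsilon,G))-T(F)\|,\qquad \gamma(T,F)=\limsup_{\varepsilon\to0+}B(\varepsilon;T,F)/\varepsilon .$$

Taking infima over affine equivariant $T$, put

$$B_{\min}(\varepsilon;x,F)=\inf_{T(F)=x}B(\varepsilon;T,F),\qquad \gamma_{\min}(x,F)=\inf_{T(F)=x}\gamma(T,F).$$

The *minimax bias* at $F$ is $B_{\min}(\varepsilon;F)=\inf_TB(\varepsilon;T,F)$.

For a scale functional $\sigma$, outlyingness and projection depth are [Zuo and Serfling (2000)]

$$O(x,F)=\sup_{\|u\|=1}\frac{|u'x-\mathrm{Med}(u'X)|}{\sigma(u'X)},\qquad \mathrm{PD}(x,F)=\frac1{1+O(x,F)}.$$

A nonunique median is taken to be the midpoint of the median interval. When $O$ and PD carry no subscript, $\sigma$ is the median absolute deviation (MAD). The projection median $\mathrm{PM}(F)$ is the centroid of the maximizers of $\mathrm{PD}(\cdot,F)$. Likewise, $\mathrm{HM}(F)$ is the centroid of the maximizers of half-space depth.

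We also use Winsorized mean absolute deviations. For a continuous variable $Z$ and $0<\varepsilon<1$, let $\sigma_\varepsilon(Z)$ be the solution $\sigma$ of

$$E\min\{|Z-\mathrm{Med}(Z)|/\sigma,\ 1/\varepsilon\}=1.$$

As $\varepsilon\downarrow0$, it increases to $\sigma_0(Z)=E|Z-\mathrm{Med}(Z)|$. The corresponding outlyingness and depth are $O_\varepsilon$ and $\mathrm{PD}_\varepsilon$. Thus $\mathrm{PD}_\varepsilon$ is nonincreasing in $\varepsilon$.

**3. General distributions and the projection median.** A general $F$ has no preferred Euclidean structure. In this section bias is measured in the norm

$$\|v\|_F=\sup_{\|u\|=1}|u'v|/\mathrm{MAD}(u'X)$$

and is denoted by $B_F(\varepsilon;T,F)$. At elliptical $F$ this is a multiple of the Mahalanobis norm. Put $Z_u=(u'X-\mathrm{Med}(u'X))/\mathrm{MAD}(u'X)$. We assume the following.

(C1) There is a function $\tau$, with $\tau(t)\to0$ as $t\to\infty$, such that for all $u$ and $t\ge1$,
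$$P(|Z_u|>t)\le\tau(t),\qquad \sup_zP(|Z_u-z|\le1/t)\le\tau(t).$$

(C2) There are a two-dimensional subspace $V$ and a constant $K\ge1$ such that the density $p$ of $F$ has weak directional derivatives with $\int|\partial_vp|\le K\|v\|_F$ for all $v\in V$.

Under $d$-version symmetry all the $Z_u$ have one symmetric law. Condition (C1) allows them to differ and to be skewed.

THEOREM 3.1. *Assume* (C1) *and* (C2). *Let* $0<\varepsilon<1/2$, *and choose* $M\ge1$ *with* $\tau(M)\le\min\{\varepsilon/2,\,1/2-\varepsilon\}$. *Then for every affine equivariant* $T$:

$$\text{(i)}\quad B_F(\varepsilon;T,F)\ge\frac{\varepsilon}{4KM\,\mathrm{PD}(T(F),F)};$$

$$\text{(ii)}\quad B_F(\varepsilon;\mathrm{PM},F)\le\frac{5M^3}{\mathrm{PD}(\mathrm{PM}(F),F)}\le\frac{20KM^4}{\varepsilon}\,B_F(\varepsilon;T,F).$$

The first inequality in (ii) is essentially Theorem 4.1 of ZCY04. The new part is (i). It shows that the quantity which the projection median minimizes by definition is a lower bound for the bias of every competitor. The factor in (ii) depends on $\varepsilon$, but not on $d$.

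The growth of the minimax bias with $d$ is thus reduced to the size of the maximum depth. Let $\psi_\alpha(d)$ equal $1$, $\log d$ or $d^{1/\alpha-1}$ according as $\alpha>1$, $\alpha=1$ or $0<\alpha<1$.

THEOREM 3.2. (i) *If* $P(|Z_u|>t)\le Lt^{-\alpha}$ *for all* $u$ *and* $t\ge1$, *then* $1/\mathrm{PD}(\mathrm{PM}(F),F)\le C\psi_\alpha(d)$, *with* $C$ *depending only on* $L$ *and* $\alpha$.

(ii) *For* $0<\alpha\le1$ *there are* $L,K,c>0$ *such that, for every* $d\ge3$, *some* $F$ *satisfies* (C1) *with* $\tau(t)=Lt^{-\alpha}$, *satisfies* (C2), *and has* $1/\mathrm{PD}(\mathrm{PM}(F),F)\ge c\psi_\alpha(d)$.

At the distributions in (ii), and for fixed $\varepsilon$, no affine equivariant functional has $B_F$ bounded in $d$.

**4. Distributions with independent marginals.** We return to the Euclidean norm and now keep track of the dependence on $\varepsilon$.

Call a family of positive densities $f=e^h$ on $\mathbb R$ *regular* if:

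- each $h$ is three times continuously differentiable;
- $|h(0)|$, $|h'|$, $|h''|$ and $|h'''|$ have a common bound $K$;
- $h''(s)\to0$ as $|s|\to\infty$, uniformly over the family.

A single density is regular if it forms a regular family. Examples are the logistic, hyperbolic, Student and skew-$t$ densities. So are the stable laws $S_\alpha(1,\beta,0)$ with $\alpha<2$ and $|\beta|<1$, in the notation of Samorodnitsky and Taqqu (1994). Their densities have exact order $|s|^{-1-\alpha}$ in both tails, with expansions that may be differentiated [Zolotarev (1986), Section 2.5]. Tails lighter than exponential are excluded.

THEOREM 4.1. *Let* $X$ *have independent coordinates with densities in a regular family, and let* $E|X_j|\le L$ *for all* $j$. *Assume that* $gF=F$ *only for the identity map. Then for every* $x\in\mathbb R^d$,

$$\frac{C^{-1}}{\mathrm{PD}_0(x,F)}\le\gamma_{\min}(x,F)\le\frac{C}{\mathrm{PD}_0(x,F)},$$

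*where* $C$ *depends only on the family and on* $L$.

By the Darmois–Skitovich theorem, the assumption on $g$ holds if no marginal is symmetric and no two are affine images of each other. The definition of $\gamma_{\min}$ mentions neither projections nor depth. Nevertheless it recovers the whole function $\mathrm{PD}_0(\cdot,F)$ within dimension-free factors. In particular, a deepest point is a most robust location parameter within such a factor.

We next let the marginals share a density $f$, and obtain bounds on a range of $\varepsilon$ that does not shrink with $d$. Let $\mathcal S$ be the group of coordinate permutations, enlarged by the coordinatewise reflections about the center of $f$ if $f$ is symmetric. Equivariance forces $T(F)$ to be fixed by $\mathcal S$. Hence $T(F)=t\mathbf 1$, where $t$ is the center if $f$ is symmetric and is unrestricted otherwise. Call such $t$ *admissible*.

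THEOREM 4.2. *Let* $F=F_d$ *have i.i.d. marginals with a regular density* $f$ *satisfying* $\int|sf'(s)|\,ds<\infty$. *There are* $C$ *and* $\varepsilon_0>0$, *depending only on* $f$, *such that the following hold.*

(i) *For all* $d\ge2$, $0<\varepsilon\le\varepsilon_0$ *and admissible* $t$,

$$\frac{\varepsilon}{C}\Big(|t|+\frac1{\mathrm{PD}_\varepsilon(t\mathbf 1,F)}\Big)\le B_{\min}(\varepsilon;t\mathbf 1,F)\le C\varepsilon\Big(|t|+\frac1{\mathrm{PD}_{C\varepsilon}(t\mathbf 1,F)}\Big).$$

*One functional satisfies the upper bound for all these* $\varepsilon$. *If* $f$ *has a finite mean, the term* $|t|$ *may be omitted.*

(ii) *We have* $\sup_dB_{\min}(\varepsilon;F_d)<\infty$ *for some* $\varepsilon>0$ *if and only if* $\inf_d\max_x\mathrm{PD}_\varepsilon(x,F_d)>0$ *for some* $\varepsilon>0$.

The integral condition holds if $f$ is unimodal or has a finite mean. In the next theorem, $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $f$, for all $d\ge2$, all $\varepsilon\le\varepsilon_0(f)$ and all admissible $t$.

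THEOREM 4.3. *Let* $F=F_d$ *have i.i.d. marginals with density* $f$.

(i) *If* $f$ *is regular with mean* $m$ *and finite variance, then*
$$B_{\min}(\varepsilon;t\mathbf 1,F)\asymp\varepsilon\,(1+\sqrt d\,|t-m|).$$

(ii) *If* $f$ *is* $S_\alpha(1,\beta,0)$ *with* $0<\alpha<2$, $\alpha\ne1$ *and* $|\beta|<1$, *then*
$$B_{\min}(\varepsilon;t\mathbf 1,F)\asymp\varepsilon\,\big(1+|t|\,d^{\max\{0,\,1-1/\alpha\}}\big).$$

(iii) *If* $f$ *is* $S_1(1,\beta,0)$ *with* $|\beta|<1$, *then*
$$B_{\min}(\varepsilon;F)\asymp\varepsilon\Big(1+\frac{|\beta|\log d}{\log(1/\varepsilon)}\Big).$$

(iv) *There are an* $f$ *as in Theorem* 4.2 *and dimensions* $d_n\to\infty$ *such that* $B_{\min}(\varepsilon;F_{d_n})\ge d_n^{1/2-o(1)}$ *for every fixed* $\varepsilon>0$.

Part (i) reverses the univariate ordering of mean and median. When the two differ, the mean vector can be estimated with bias of order $\varepsilon$, whereas the vector of marginal medians costs $\varepsilon\sqrt d$.

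By (ii) and (iii) with $\beta=0$, the growth found in ZCY04 at symmetric stable marginals can be avoided by other affine equivariant functionals. By (iii), any small amount of skewness in the Cauchy model makes some growth unavoidable.

The upper bounds rest on the following result, or on its local version in Lemma A.3.

THEOREM 4.4. *Let* $X\sim F$ *have i.i.d. coordinates with a regular density* $f$. *There are* $C$ *and* $\varepsilon_0>0$, *depending only on* $f$, *with the following property. If* $\mathrm{TV}(gF,F)\le\varepsilon\le\varepsilon_0$, *then for some* $g_0\in\mathcal S$ *the map* $g_0(g(y))=Ay+b$ *satisfies*

$$\|A-I\|_{\rm HS}+E\min\{1,\|NX+b\|\}\le C\varepsilon,\tag{4.1}$$

*where* $N$ *is the off-diagonal part of* $A$.

**5. Comparisons and conclusion.**

5.1. *The half-space median.* At spherical models the two depth medians have similar bias for small $\varepsilon$. The optimality in Theorem 3.1, however, does not extend to HM.

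PROPOSITION 5.1. *Let* $F$ *have i.i.d.* $S_1(1,\beta,0)$ *marginals with* $0<\beta<1$. *There is* $C=C(\beta)$ *such that* $B(\varepsilon;\mathrm{HM},F)=\infty$ *whenever* $\log(d-1)>C/\varepsilon$.

At this model, for each fixed $\varepsilon<1/2$, the bias $B_F(\varepsilon;\mathrm{PM},F)$ has the optimal order $\log d$. This follows from Theorem 3.1 and the proof of Theorem 3.2.

5.2. *Log-concave distributions.* Two log-concave laws with bounded covariance at total variation distance $\varepsilon$ have means within $O(\varepsilon\log(1/\varepsilon))$ of each other. This is the resilience bound of Steinhardt, Charikar and Valiant (2018) for exponential tails. On the line, the median removes the logarithm. In high dimension, no affine equivariant functional removes it at all such laws.

PROPOSITION 5.2. *For* $0<\varepsilon<1/2$ *and* $d\ge\varepsilon^{-2}+2$, *there is a log-concave* $F$ *with independent marginals of variance at most* $4$ *such that* $B_{\min}(\varepsilon;F)\ge\varepsilon\log(1/\varepsilon)/28$.

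5.3. *Conclusion.* In both of our settings, projection depth describes a limit on all affine equivariant estimators. Two restrictions should be kept in mind. The factor in Theorem 3.1 deteriorates as $\varepsilon$ approaches $0$ or $1/2$. The functionals that attain the bounds of Section 4 are minimum variation distance functionals built from the marginal densities, so they are benchmarks for bias rather than practical procedures. We do not know whether an estimator that is not given the marginals can attain these Euclidean bounds.

## APPENDIX A

**Proofs and auxiliary lemmas.** Positive constants $c$ and $C$ may change from line to line and never depend on $d$. We start with the common contamination argument of Huber (1964) and He and Simpson (1993).

LEMMA A.1. *Let* $T$ *be affine equivariant,* $x=T(F)$ *and* $g(y)=Ay+b$. *If* $\mathrm{TV}(gF,F)\le\varepsilon$, *then*
$$\|g(x)-x\|\le(1+\|A\|)B(\varepsilon;T,F).$$
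*The same holds in any other norm, with the corresponding operator norm and bias.*

PROOF. The probability measure $H=(F\vee gF)/(1+\mathrm{TV}(gF,F))$ dominates $(1-\varepsilon)F$ and $(1-\varepsilon)gF$. So $H$ and $g^{-1}H$ are both $\varepsilon$-contaminations of $F$. Now use
$$g(x)-x=A\big(x-T(g^{-1}H)\big)+T(H)-x.\qquad\square$$

Let $l(y)=w'y+w_0$ be an affine function and let $w'v=0$. The *shear* $g(y)=y+l(y)v$ preserves $l$ and Lebesgue measure. If $F$ has density $p$, then $gF$ has density $p(y-l(y)v)$.

PROOF OF THEOREM 3.1. (i) Write $x=T(F)$, $B=B_F(\varepsilon;T,F)$ and $\lambda=\varepsilon/(KM)$. Fix $u$, and let $l$ be the affine function with $l(X)=Z_u$. Choose $v\in V$ with $u'v=0$ and $\|v\|_F=1$, and let $g(y)=y+\lambda l(y)v$.

Both $F$ and $gF$ give mass at most $\varepsilon/2$ to $\{|l|>M\}$. Moreover,

$$\int_{|l|\le M}|p(y-\lambda l(y)v)-p(y)|\,dy\le\lambda M\int_0^1\!\!\int|\partial_vp(y-s\lambda l(y)v)|\,dy\,ds\le\lambda MK=\varepsilon.$$

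Hence $\mathrm{TV}(gF,F)\le\varepsilon$. The linear part of $g$ has norm at most $1+\lambda$ for $\|\cdot\|_F$, so Lemma A.1 gives $\lambda|l(x)|\le3B$. Taking the supremum over $u$ gives $\lambda O(x,F)\le3B$. Translation by $2\lambda v$ also moves $F$ by at most $\varepsilon$, which gives $\lambda\le B$. Add the two inequalities.

(ii) Let $H=F(\varepsilon,G)$, and let $\mu_u$ and $s_u$ be the median and MAD of $u'X$. The projection of $H$ on $u$ gives $[\mu_u-Ms_u,\mu_u+Ms_u]$ mass at least $(1-\varepsilon)(1/2+\varepsilon)>1/2$. It gives every interval of half-length $s_u/M$ mass less than $1/2$. So its median is within $Ms_u$ of $\mu_u$, and its MAD lies in $[s_u/M,\,2Ms_u]$. For every $y$ it follows that

$$1+O(y,H)\le2M^2(1+O(y,F)),\qquad 1+O(y,F)\le2M(1+O(y,H)).$$

Since $\mathrm{PM}(H)$ minimizes $O(\cdot,H)$, we obtain $1+O(\mathrm{PM}(H),F)\le4M^3(1+O(\mathrm{PM}(F),F))$. The first inequality in (ii) now follows from $\|y-z\|_F\le O(y,F)+O(z,F)$. The second follows from (i). □

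We shall use the following facts on stable laws [Samorodnitsky and Taqqu (1994), Section 1.2]. Let the $X_j$ be i.i.d. $S_\alpha(1,\beta,0)$ and let $\sum|w_j|^\alpha=1$. Then

$$w'X\overset d=Z-\mathbb 1\{\alpha=1\}\frac{2\beta}{\pi}\sum_jw_j\log|w_j|,\tag{A.1}$$

where $Z\sim S_\alpha(1,\beta',0)$ for some $|\beta'|\le|\beta|$. Uniformly in $\beta'$, these laws have bounded densities and medians, and $P(|Z|>t)\asymp t^{-\alpha}$ for $t\ge1$.

The sum in (A.1) is the function that Ribe (1979) used as an example of a quasi-linear map far from every linear map. Its absolute value is at most $\log d$. For $\alpha=1$, the coordinate average satisfies $\bar X\overset d=X_1+(2\beta/\pi)\log d$, while every $x\in\mathbb R^d$ satisfies

$$\max\Big\{\max_j|x_j|,\ \big|\bar x-(2\beta/\pi)\log d\big|\Big\}\ge(|\beta|/\pi)\log d.\tag{A.2}$$

PROOF OF THEOREM 3.2. (i) We combine Helly's theorem with trimming, as do Chen and Cherapanamjeri (2023). Take $L\ge1$ and $R=(4L(d+1))^{1/\alpha}$. Given $u_0,\dots,u_d$, the event
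$$\{\|X\|\le R'\}\cap\{|Z_{u_i}|\le R\text{ for all }i\}$$
has probability at least $1/2$ when $R'$ is large. In each direction $u_i$, the conditional mean of $X$ on this event has standardized projection at most
$$r=2\int_0^R\min\{1,Lt^{-\alpha}\}\,dt\le C\psi_\alpha(d)$$
in absolute value.

Thus any $d+1$ of the closed slabs $\{y:|u'y-\mathrm{Med}(u'X)|\le r\,\mathrm{MAD}(u'X)\}$ meet. The slabs in the coordinate directions have a compact intersection. By Helly's theorem, all the slabs have a common point.

(ii) For $\alpha=1$, take i.i.d. $S_1(1,1/2,0)$ marginals. Condition (C1) follows from (A.1), and (C2) holds with $V=\mathrm{span}(e_1,e_2)$. By (A.2), $O(x,F)\ge c\log d-C$ for every $x$.

For $\alpha<1$, let $n=d-1$, let $S_1,\dots,S_n$ be i.i.d. positive strictly $\alpha$-stable variables, and put $Q_i=S_i/\sum_jS_j$. Let $X$ consist of $Q_1,\dots,Q_{n-1}$ and two further independent standard normal coordinates. The normal coordinates give (C2).

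For nonconstant $w\in\mathbb R^n$, put $a(t)=\sum(w_i-t)_+^\alpha$ and $b(t)=\sum(t-w_i)_+^\alpha$. By stability,

$$P(w'Q>t)=P\big(a(t)^{1/\alpha}S_1>b(t)^{1/\alpha}S_2\big)=\Psi\Big(\frac{a(t)}{a(t)+b(t)}\Big),$$

where $\Psi$ is the distribution function of $S_2^\alpha/(S_1^\alpha+S_2^\alpha)$. The ratio $(S_2/S_1)^\alpha$ has density proportional to $(y^2+2y\cos\pi\alpha+1)^{-1}$ [Lamperti (1958) and Zolotarev (1986)]. Hence $\Psi$ is Lipschitz.

Shift and rescale $w$ so that $a+b$ has minimum value $n$, attained at $t=0$. When $t$ changes by $r$, each of $a$ and $b$ changes by at most $nr^\alpha$. So $w'Q$ gives mass at most $Cr^\alpha$ to intervals of length $r$. For $t>0$ we have $a(t)\le n$ and $a(t)+b(t)\ge n\max\{1,t^\alpha-1\}$. The case $t<0$ is symmetric, and therefore $P(|w'Q|>t)\le Ct^{-\alpha}$.

Both bounds persist for convex combinations of $w'Q$ and an independent standard normal variable. Such combinations therefore have bounded medians, and MADs between two positive constants. Up to location and scale they include all projections of $X$, which proves (C1).

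Finally, each $w=n^{1/\alpha}e_i$ is normalized as above. The affine functions $Q_1,\dots,Q_n$ sum to one, so at any point $x$ one of them is at least $1/n$. Hence $O(x,F)\ge cn^{1/\alpha-1}-C$. Since $O\ge0$, this proves the assertion in both cases. □

**Proof of Theorem 4.4.** We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\xi$ is standard normal.

LEMMA A.2. *For a regular family there are* $c,C,\kappa>0$ *such that the following hold for every member* $f=e^h$.

(i) *There is* $s_0$ *with* $|s_0|\le C$ *and* $|Eh'''(s_0+\xi)|\ge\kappa$.

(ii) *For* $a\in[1/2,2]$ *and* $w,v\in\mathbb R$, *let* $\zeta$ *be* $h(a\xi+w)-h(\xi)+v\xi$ *minus its mean. Then*
$$\|\zeta\|_2\ge c\min\{1,|a-1|+|w|\},\qquad\|\zeta\|_4\le C\|\zeta\|_2.$$

PROOF. By the Arzelà–Ascoli theorem, any sequence $h_n$ from the family has a subsequence that converges locally in $C^2$. The limit $h$ has bounded $h'$ and $h''$, and $h''$ vanishes at infinity. Also $\int e^h\le1$, so $h''\not\equiv0$.

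(i) We have $Eh_n'''(s+\xi)=E\xi h_n''(s+\xi)$. If (i) failed, some limit $h$ would have $Eh''(s+\xi)$ constant in $s$, and hence zero. Gaussian convolution is injective on bounded functions, so $h''\equiv0$, a contradiction.

(ii) Let $r=\min\{1,|a-1|+|w|\}$, and let $q$ be the $L^2$ distance from $h(a\xi+w)-h(\xi)$ to $\mathrm{span}(1,\xi)$. Suppose that $q_n/r_n\to0$ along a sequence. We may assume $h_n\to h$, $a_n\to a$ and $w_n\to w\in[-\infty,\infty]$. There are three cases.

If $|w|=\infty$, then $h_n(a_n\xi+w_n)-h_n(w_n)-a_n\xi h_n'(w_n)\to0$ in $L^2$ by dominated convergence. Then $h$ is affine, which is impossible.

If $w$ is finite and $(a,w)\ne(1,0)$, then $a^2h''(as+w)=h''(s)$ for all $s$. Comparing suprema of absolute values gives $a=1$. Then $h''$ is periodic and vanishes at infinity, which is impossible.

If $(a,w)=(1,0)$, divide by $r_n$ and apply Taylor's formula. This shows that $(\lambda_1s+\lambda_2)h'(s)$ is affine for some $(\lambda_1,\lambda_2)\ne0$. As $h'$ is bounded and continuous, it must be constant, which is impossible.

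Thus $\|\zeta\|_2\ge q\ge cr$. The derivative of $h(as+w)-h(s)$ is at most $Cr(1+|s|)$ in absolute value, so $\|\zeta-v\xi\|_4\le Cr$. It follows that $|v|\le\|\zeta\|_2+Cr$, and so $\|\zeta\|_4\le C(|v|+r)\le C\|\zeta\|_2$. □

LEMMA A.3. *Let* $X\sim F$ *have independent coordinates with densities* $e^{h_j}$ *in a regular family. There are* $\eta,\varepsilon_1,C>0$, *depending only on the family, with the following property. Suppose that* $Y=g(X)=AX+b$, *that* $\mathrm{TV}(gF,F)\le\varepsilon\le\varepsilon_1$, *and that*:

(a) $\|A\|\le2$, *and all rows and columns of* $A-I$ *have norm at most* $\eta$;

(b) $E|h_k'''(Y_k)-h_k'''(X_k)|\le\eta$ *for every* $k$.

*Then* (4.1) *holds.*

PROOF. Take $\eta\le1/2$. Write $A=D+N$ with $D=\mathrm{diag}(a_1,\dots,a_d)$, and put $\rho=\|N\|_{\rm HS}$. The log-likelihood ratio of $g^{-1}F$ to $F$ is

$$\Lambda(y)=\log|\det A|+\sum_j\big[h_j(g(y)_j)-h_j(y_j)\big].$$

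We have $E|e^{\Lambda(X)}-1|\le2\varepsilon$ and $|e^s-1|\ge\frac12\min\{1,|s|\}$. Therefore

$$E\min\{1,|\Lambda(X)|\}\le4\varepsilon.\tag{A.3}$$

We show that $\Lambda(X)$ cannot be this concentrated unless (4.1) holds.

*Step 1: Gaussian coordinates.* By Lemma A.2(i), bounded translations of the coordinates allow us to assume that $\kappa_k=Eh_k'''(\xi)$ satisfies $|\kappa_k|\ge\kappa$ for all $k$. These translations preserve the hypotheses and change $NX+b$ by at most $C\|D-I\|_{\rm HS}$ in norm.

Since $h_k(0)$ and $h_k'$ are bounded, $e^{h_k}$ dominates $p$ times the standard normal density, for a constant $0<p<1/2$. Hence we may write
$$X_k=\delta_k\xi_k+(1-\delta_k)R_k,$$
where all the variables are independent, $\delta_k$ is Bernoulli($p$) and $\xi_k$ is standard normal. Put

$$J=\{k:\delta_k=1\},\qquad \xi_J=(\delta_k\xi_k)_k,\qquad w=N(X-\xi_J)+b,\qquad U=DX+w.$$

Let $E_*$ denote expectation conditional on $(\delta,R)$. In Steps 2 and 3, $L^q$ norms are conditional as well. Given $(\delta,R)$, the vector $w$ is fixed, the coordinates of $U$ are independent, and $Y=U+N\xi_J$.

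*Step 2: Moment comparison.* Write $h'(U)=(h_j'(U_j))_j$ and $v=N'E_*h'(U)$. For $k\in J$, let $\zeta_k$ be the variable of Lemma A.2(ii) formed from $h_k,a_k,w_k,v_k$ and $\xi_k$. Define $S$ and $Q$ by

$$S=\sum_{k\in J}\zeta_k,\qquad \Lambda(X)-E_*\Lambda(X)=S+Q.$$

By independence and Lemma A.2,

$$\|S\|_4\le C\|S\|_2,\qquad \|S\|_2^2\ge c\min\Big\{1,\sum_{k\in J}\big[(a_k-1)^2+w_k^2\big]\Big\}.\tag{A.4}$$

The gradient of $Q$ in $(\xi_k)_{k\in J}$ consists of the $J$-coordinates of
$$A'\big(h'(Y)-h'(U)\big)+N'\big(h'(U)-E_*h'(U)\big).$$
The first vector has norm at most $2K\|N\xi_J\|$. Each coordinate of $N\xi_J$, and of the second vector, is a linear form in independent centered variables with bounded fourth moments. By Minkowski's inequality, the norm of the gradient is at most $C\rho$ in $L^4$.

The Gaussian Poincaré inequality, applied to $Q$ and then to $Q^2$, now gives $\|Q\|_4\le C\rho$. Put $\omega=\|S+Q\|_2$. Then

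$$\|S\|_2\le\omega+C\rho,\qquad\|S+Q\|_4\le C(\omega+\rho).\tag{A.5}$$

Let $\theta=p\kappa/20$. On the event $\{\omega\ge\theta\rho\}$, (A.5) gives $\|\Lambda(X)\|_4\le C\|\Lambda(X)\|_2$. Also $\|\Lambda(X)\|_2\ge\omega$. By the Paley–Zygmund inequality, $|\Lambda(X)|\ge\omega/2$ with conditional probability at least $c$ on this event. Thus (A.3) yields

$$E\big[\min\{1,\omega\}\,\mathbb 1\{\omega\ge\theta\rho\}\big]\le C\varepsilon.\tag{A.6}$$

*Step 3: The off-diagonal part.* For ordered pairs $k\ne l$ in $J$, the variables $(\xi_k^2-1)\xi_l/\sqrt2$ are centered and orthonormal. Put $m_j=E_*h_j'''(Y_j)$. Gaussian integration by parts gives

$$E_*\big[\Lambda(X)(\xi_k^2-1)\xi_l\big]=\sum_jA_{jk}^2A_{jl}m_j=a_k^2m_kN_{kl}+N_{lk}^2a_lm_l+\sum_jN_{jk}^2m_jN_{jl}.$$

As a matrix in $(k,l)$, the second term has Hilbert–Schmidt norm at most $2K\eta\rho$. The matrix $(N_{jk}^2)$ has row and column sums at most $\eta^2$, and so has operator norm at most $\eta^2$. The third term therefore has Hilbert–Schmidt norm at most $K\eta^2\rho$. By Bessel's inequality,

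$$\sqrt2\,\omega\ge\tfrac14\sqrt W-3K\eta\rho,\qquad W=\sum_{k\ne l}\delta_k\delta_lm_k^2N_{kl}^2.$$

On $\{\delta_k=1\}$ we have $\kappa_k=E_*h_k'''(X_k)$. Hypothesis (b) thus gives $E\,\delta_k|m_k-\kappa_k|\le\eta$, and so
$$EW\ge(p^2\kappa^2-2K\eta)\rho^2.$$
Also $W\le K^2\rho^2$. For small $\eta$, it follows that $W\ge p^2\kappa^2\rho^2/4$ with probability at least $c$, and that $\omega\ge\theta\rho$ on this event.

By (A.6), $\min\{1,\theta\rho\}\le C\varepsilon$. For small $\varepsilon_1$ this means that
$$\rho\le C\varepsilon.\tag{A.7}$$

*Step 4: The diagonal and the shift.* By (A.6) and (A.7), $E\min\{1,\omega\}\le C\varepsilon$. Put $z_k=(a_k-1,w_k)\in\mathbb R^2$ and $\|z\|^2=\sum_k\|z_k\|^2$. By (A.4) and (A.5),

$$E\min\Big\{1,\Big(\sum_k\delta_k\|z_k\|^2\Big)^{1/2}\Big\}\le C\varepsilon.\tag{A.8}$$

Now condition on $R$ only, and let $E_\delta$ denote expectation over $\delta$. Each $z_k$ is an affine function of $\delta$. It does not involve $\delta_k$, because $N_{kk}=0$. Consequently

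$$E_\delta\sum_k\delta_k\|z_k\|^2=pE_\delta\|z\|^2,\qquad E_\delta\Big(\sum_k\delta_k\|z_k\|^2\Big)^2\le E_\delta\|z\|^4\le C\big(E_\delta\|z\|^2\big)^2.$$

The last step uses Minkowski's inequality and the comparison of $L^4$ and $L^2$ norms for affine forms in independent Bernoulli($p$) variables.

By the Paley–Zygmund inequality, the conditional expectation of the variable in (A.8) is at least
$$c\min\{1,(E_\delta\|z\|^2)^{1/2}\}\ge cE_\delta\min\{1,\|z\|\}.$$
Hence $E\min\{1,\|z\|\}\le C\varepsilon$. For small $\varepsilon_1$, this gives $\|D-I\|_{\rm HS}\le C\varepsilon$ and $E\min\{1,\|w\|\}\le C\varepsilon$. Finally, $NX+b=w+N\xi_J$ and $E\|N\xi_J\|\le\rho$. Together with (A.7), this proves (4.1). □

PROOF OF THEOREM 4.4. Consider any sequence of maps $g(y)=Ay+b$, in arbitrary dimensions, with $\mathrm{TV}(gF,F)\to0$. It suffices to show that, after composition with elements of $\mathcal S$, conditions (a) and (b) of Lemma A.3 eventually hold. Such compositions do not change $\mathrm{TV}(gF,F)$. Below, $Y=g(X)$, and all limits are uniform over unit vectors $u$ and indices $k$.

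*Step 1:* $A$ *is bounded.* Write $F+v$ for the law of $X+v$. The scores $h'(X_j)$ are independent, centered and bounded by $K$, so

$$\mathrm{TV}(F+v,F)\le K\|v\|/2.\tag{A.9}$$

The Hellinger affinity of $f$ and $f(\cdot-s)$ is at most $1-c\min\{1,s^2\}$. Affinities multiply over coordinates, so $\mathrm{TV}(F+v,F)\ge c_1>0$ whenever $\|v\|\ge1$. On the other hand, for $s>0$,
$$\mathrm{TV}(F+sAu,F)\le2\,\mathrm{TV}(gF,F)+Ks/2.$$
Taking $s=c_1/K$ shows that eventually $\|A\|\le K/c_1$.

*Step 2: The columns of* $A$ *are nearly coordinate vectors.* For fixed $s$, the likelihood ratio of $F+su$ to $F$ has second moment at most
$$\prod_j\big(1+(e^{K|su_j|}-1)^2\big)\le\exp\big(K^2s^2e^{2K|s|}\big).$$
By (A.3) and the Cauchy–Schwarz inequality, $\Lambda(X+su)-\Lambda(X)=o_P(1)$. That is,

$$\sum_j\big[h(Y_j+s(Au)_j)-h(Y_j)\big]-\sum_j\big[h(X_j+su_j)-h(X_j)\big]=o_P(1).\tag{A.10}$$

Add the relations for $s$ and $-s$, and divide by $s^2$. The Taylor remainder is at most $C|s|$. Since $s$ is arbitrary,

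$$\sum_j(Au)_j^2h''(Y_j)-\sum_ju_j^2h''(X_j)=o_P(1).$$

Both sums are bounded, and the law of $Y$ approaches $F$ in total variation. Moreover $Eh''(X_1)=-Eh'(X_1)^2<0$, and $h''(X_1)$ has positive variance. Comparing means gives $\|Au\|\to1$. Comparing variances for $u=e_k$ gives $\sum_jA_{jk}^4\to1$.

Therefore $Ae_k=\pm e_{j(k)}+o(1)$ in norm. Since $\|A(e_k\pm e_l)\|\to\sqrt2$ for $k\ne l$, the map $k\mapsto j(k)$ is eventually a permutation. After composing with its inverse, we have $Ae_k=\iota_ke_k+o(1)$ with $\iota_k=\pm1$. If $f$ is symmetric, we also compose with reflections to make every $\iota_k=1$.

*Step 3: Signs and shifts.* Take $u=e_k$ in (A.10). The terms with $j\ne k$ sum to $s\sum_{j\ne k}A_{jk}h'(Y_j)+o(1)$. This is $o_P(1)$, because under the law $F$ the linear form is centered and its variance tends to zero. Thus
$$h(Y_k+\iota_ks)-h(Y_k)-h(X_k+s)+h(X_k)=o_P(1).$$

The pairs $(X_k,Y_k)$ are tight. Let $(X^*,Y^*)$ be a weak limit along any subsequence and choice of indices with constant sign $\iota$. Almost surely,
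$$f(Y^*+\iota s)/f(Y^*)=f(X^*+s)/f(X^*)$$
for all rational $s$, and hence for all real $s$. Integrating in $s$ gives $f(Y^*)=f(X^*)$.

If $\iota=-1$, then $f$ is symmetric, and in that case we made all signs positive. So eventually every $\iota_k=1$. A density cannot be periodic, so $Y^*=X^*$. Hence $Y_k-X_k=o_P(1)$, which gives (b).

The columns of $A-I$ now tend to zero in norm. So do its rows, because $\|A\|\to1$ and $A_{kk}\to1$. This gives (a). □

**Proof of Theorems 4.1–4.3.** Define
$$r_\varepsilon(x)=\sup\big\{|l(x)|:\ l\text{ affine and real valued},\ E\min\{1,|l(X)|\}\le\varepsilon\big\}.$$

LEMMA A.4. *For* $0<\varepsilon<1/3$,
$$\frac{\varepsilon}{2\,\mathrm{PD}_\varepsilon(x,F)}\le r_\varepsilon(x)\le\frac{3\varepsilon}{\mathrm{PD}_{3\varepsilon}(x,F)}.$$

PROOF. The constant $\varepsilon$ and the functions $\varepsilon(u'y-\mathrm{Med}(u'X))/\sigma_\varepsilon(u'X)$ are feasible. This gives the lower bound.

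Conversely, let $l$ be feasible and nonconstant, and let $m=\mathrm{Med}(l(X))$. Since $P(|l(X)|\ge|m|)\ge1/2$, we have $|m|\le2\varepsilon$. Then $E\min\{1,|l(X)-m|\}\le3\varepsilon$, which means that $\sigma_{3\varepsilon}(l(X))\le3\varepsilon$. Thus $|l(x)|\le2\varepsilon+3\varepsilon O_{3\varepsilon}(x,F)$. Feasible constants obey the same bound. □

LEMMA A.5. *Let* $X$ *have independent coordinates with densities in a regular family. For affine equivariant* $T$ *and* $\varepsilon\le1/2$, *we have* $B(\varepsilon;T,F)\ge r_\varepsilon(T(F))/(6K)$.

PROOF. Inequality (A.9) holds here as well. It shows that every unit projection of $X$ has density at most $K/2$.

Let $l(y)=w'y+w_0$ be feasible. Then $P(|l(X)|\le1)\ge1/2$, so $\|w\|\le2K$. Choose a unit vector $v\in\mathrm{span}(e_1,e_2)$ with $w'v=0$, and let $g(y)=y+l(y)v/(2K)$. The likelihood ratio of $gF$ to $F$ is at least $e^{-|l|}$. Hence
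$$\mathrm{TV}(gF,F)\le E\big(1-e^{-|l(X)|}\big)\le\varepsilon.$$
The linear part of $g$ has norm at most $2$. Apply Lemma A.1. □

LEMMA A.6. *Fix* $x$, $C_1$ *and* $\varepsilon_1<1/(6C_1)$. *Suppose that every* $g$ *with* $\mathrm{TV}(gF,F)\le\varepsilon\le\varepsilon_1$ *satisfies* (4.1) *with constant* $C_1$, *after composition on the left with an isometry fixing* $x$. *Then there is an affine equivariant* $T$, *defined for all distributions, with* $T(F)=x$ *and*

$$B(\varepsilon;T,F)\le3C_1\varepsilon\max_j|x_j|+2r_{6C_1\varepsilon}(x),\qquad\varepsilon\le\varepsilon_1/3.$$

PROOF. Let $g$ be as stated. The isometry does not change $\|g(x)-x\|$, so
$$\|g(x)-x\|\le C_1\varepsilon\max_j|x_j|+\|Nx+b\|.$$

Let $\chi$ be an independent standard normal vector, and put $l(y)=\chi'(Ny+b)$. By concavity and (4.1), $E\min\{1,|l(X)|\}\le C_1\varepsilon$, where the expectation includes $\chi$. By Markov's inequality, $l$ is feasible for $r_{2C_1\varepsilon}$ with probability at least $1/2$. Also $|l(x)|\ge\|Nx+b\|/2$ with probability greater than $1/2$. Some value of $\chi$ has both properties, so

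$$\|g(x)-x\|\le\Omega(\varepsilon):=C_1\varepsilon\max_j|x_j|+2r_{2C_1\varepsilon}(x).\tag{A.11}$$

By Lemma A.4, $\Omega(\varepsilon)$ is finite and tends to zero with $\varepsilon$.

For any distribution $H$, let $\Delta(H)=\inf_g\mathrm{TV}(gF,H)$. If $\Delta(H)<\varepsilon_1/2$, let $T(H)$ be the centroid, within its affine hull, of
$$\bigcap_{s>\Delta(H)}\overline{\mathrm{conv}}\,\{g(x):\mathrm{TV}(gF,H)\le s\}.$$
These sets are nonempty and nested. They are compact for $s\le\varepsilon_1/2$, since (A.11) applies to $g_1^{-1}g_2$ for any two of the maps involved. So the intersection is nonempty, compact and convex. If $\Delta(H)\ge\varepsilon_1/2$, let $T(H)=\mathrm{HM}(H)$. The functional $T$ is affine equivariant.

For $H=F(\varepsilon,G)$ we have $\Delta(H)\le\varepsilon$. Taking $s=2\varepsilon$ gives $\|T(H)-x\|\le\Omega(3\varepsilon)$. Taking $G=F$ and letting $\varepsilon\to0$ gives $T(F)=x$. □

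PROOF OF THEOREM 4.1. The lower bound follows from Lemmas A.4 and A.5, because $\mathrm{PD}_\varepsilon\le\mathrm{PD}_0$.

For the upper bound we use convergence of types [Billingsley (1966)]: if $F$ is not supported on a hyperplane and $g_nF\to F$ weakly, then $(g_n)$ is relatively compact in the affine group and all its limit points preserve $F$. Here this forces $g_n$ to tend to the identity. So (a) and (b) of Lemma A.3 hold once $\mathrm{TV}(gF,F)$ is below a threshold depending on $F$.

Lemma A.6 therefore applies, with $C_1$ depending only on the family. Since $E\|X\|<\infty$, we have $\sigma_\varepsilon(u'X)\to\sigma_0(u'X)$ uniformly in $u$. With Lemma A.4, this gives
$$\gamma_{\min}(x,F)\le C\max_j|x_j|+C/\mathrm{PD}_0(x,F).$$
Finally, $|x_j|\le|\mathrm{Med}(X_j)|+\sigma_0(X_j)O_0(x,F)\le2L/\mathrm{PD}_0(x,F)$. □

PROOF OF THEOREM 4.2. (i) The upper bound follows from Theorem 4.4 and Lemmas A.4 and A.6. Lemmas A.4 and A.5 give the depth term of the lower bound.

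For the other term, multiply the first coordinate by $1+\lambda$, where $0<\lambda\le1$. This changes $F$ by at most $\lambda(1+\int|sf'(s)|\,ds)$ in total variation. Lemma A.1 with $\lambda=c\varepsilon$ gives $B(\varepsilon;T,F)\ge c\varepsilon|t|/3$ whenever $T(F)=t\mathbf 1$.

The last assertion follows from $\sigma_\varepsilon\le\sigma_0$ and
$$|t|\le|\mathrm{Med}(X_1)|+\sigma_\varepsilon(X_1)O_\varepsilon(t\mathbf 1,F).\tag{A.12}$$

(ii) Maximum bias is nondecreasing in $\varepsilon$, so the lower bound in (i) gives necessity.

For sufficiency, suppose that the maxima of $\mathrm{PD}_{\varepsilon'}$ are bounded away from zero. The function $O_{\varepsilon'}(\cdot,F)$ is convex and invariant under $\mathcal S$. Averaging a minimizer over $\mathcal S$ gives a minimizer $t\mathbf 1$ with $t$ admissible. By (A.12), $t$ is bounded in $d$. Apply the upper bound in (i) with $\varepsilon=\min\{\varepsilon_0,\varepsilon'/C\}$. □

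PROOF OF THEOREM 4.3. (i) Unit projections of $X$ have bounded variance and, by (A.9), bounded density. So $\sigma_\varepsilon(u'X)\asymp1$ for $\varepsilon\le1/4$, and $|\mathrm{Med}(u'X)-mu'\mathbf 1|\le C$. It follows that $1/\mathrm{PD}_\varepsilon(t\mathbf 1,F)\asymp1+\sqrt d\,|t-m|$. Apply Theorem 4.2.

(ii) Normalize directions by $\sum|w_j|^\alpha=1$. The largest value of $|w'\mathbf 1|$ is then $d^{\max\{0,1-1/\alpha\}}$. By (A.1), the medians of $w'X$ are bounded and $\sigma_\varepsilon(w'X)\ge c$.

If $\alpha>1$, these scales are also bounded above, so $1/\mathrm{PD}_\varepsilon(t\mathbf 1,F)\asymp1+|t|d^{1-1/\alpha}$. If $\alpha<1$, then $1\le1/\mathrm{PD}_\varepsilon(t\mathbf 1,F)\le C(1+|t|)$. Theorem 4.2 gives the result in both cases.

(iii) For $Z$ in (A.1) and $s\ge2$, we have $E\min\{|Z-\mathrm{Med}(Z)|,s\}\asymp\log s$. Hence $\sigma_\varepsilon(Z)\asymp\log(1/\varepsilon)$. By (A.1) and (A.2),

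$$O_\varepsilon(0,F)\le C\,\frac{1+|\beta|\log d}{\log(1/\varepsilon)},\qquad \inf_xO_\varepsilon(x,F)\ge\frac{c|\beta|\log d-C}{\log(1/\varepsilon)}.$$

Apply Theorem 4.2, with $t=0$ for the upper bound.

(iv) Let $q$ be a logistic density with mean $1$. Let $p_n$ be probabilities proportional to $2^{-(n!)^2}$, and put $d_n=\lceil p_n^{-n}\rceil$. Then $d_n\sum_{j>n}p_j\to0$. Choose strictly increasing $R_n\ge1$ with $p_nR_n\ge d_n$ and $p_nR_n^2\ge R_{n-1}^2$, and set
$$f(s)=\sum_np_nR_n^{-1}q(s/R_n).$$

For $i=1,2,3$, the ratio $|f^{(i)}|/f$ is at most $C$ times an average of the numbers $R_n^{-1}$, weighted by the posterior probabilities of the components. Each fixed weight tends to zero as $|s|\to\infty$, because the next component has heavier tails. So $f$ is regular. Also $\int|sf'(s)|\,ds\le\int|sq'(s)|\,ds<\infty$.

Let $d=d_n$, and fix $\varepsilon$, which we may take small. With probability tending to one, all coordinates come from the first $n$ components. Conditionally on this event, they are i.i.d. with mean $m_n\ge p_nR_n$ and variance at most $Cp_nR_n^2$. Thus, for a small constant $c$,
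$$l(y)=c\varepsilon\sqrt{d_np_n}\,(\bar y/m_n-1)$$
is feasible for $r_\varepsilon$ when $n$ is large.

Let $T(F)=t\mathbf 1$. If $|t|\le m_n/2$, Lemma A.5 gives a bias of at least $c\varepsilon\sqrt{d_np_n}$. Otherwise $|t|\ge d_n/2$, and Theorem 4.2 gives a bias of at least $c\varepsilon d_n$. Since $p_n\ge d_n^{-1/n}$, the claim follows. □

PROOF OF PROPOSITION 5.1. Put $n=d-1$, and let $\bar y$ be the average of the first $n$ coordinates of $y$.

If $\bar y\ge(\beta/\pi)\log n$, then some $y_j$ with $j\le n$ is at least this large, and $P(X_j\ge y_j)\le C/\log n$. Otherwise $P(\bar X\le\bar y)\le C/\log n$, by (A.1). So for each $y$ there is a vector $u\perp e_d$, from a fixed finite set, with $P(u'(X-y)\ge0)\le C/\log n$.

Let $y$ range over a given bounded set. For small $\lambda>0$, the half-spaces
$$\{z:u'(z-y)\ge\lambda(z_d-y_d)\}$$
all have $F$-mass at most $2C/\log n$. For large $R$, none of them contains $Re_d$.

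Contaminate $F$ by mass $\varepsilon>2C/\log n$ at $Re_d$. Every point of the bounded set then has half-space depth less than $\varepsilon$, while $Re_d$ has depth at least $\varepsilon$. The half-space median therefore lies outside the given set. □

PROOF OF PROPOSITION 5.2. Let $X_1$ and $X_2$ have density $e^{-|s|}/2$. Let the other $n=d-2$ coordinates have this law conditioned on $s\le\log(1/\varepsilon)$. The conditioning removes mass $\varepsilon/2$. The conditioned law has variance at most $4$ and mean $-m$, where $m\ge\varepsilon\log(1/\varepsilon)/2$.

By reflection and permutation symmetry, $T(F)=(0,0,t,\dots,t)'$. Write $B=B(\varepsilon;T,F)$. Exchanging the first and third coordinates moves $F$ by at most $\varepsilon$. Lemma A.1 gives $|t|\le\sqrt2B$.

Now put $u=(0,0,1,\dots,1)'/\sqrt n$ and $l(y)=\varepsilon u'(y-EX)/2$, so that $E|l(X)|\le\varepsilon$. As in Lemma A.5, the shear $y\mapsto y+l(y)e_1/2$ moves $F$ by at most $\varepsilon$, and its linear part has norm at most $2$. Lemma A.1 gives $\varepsilon\sqrt n\,|t+m|\le12B$.

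Since $\varepsilon\sqrt n\ge1$, we conclude that $m\le|t|+|t+m|\le14B$. □
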